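\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}

\title{A Sharp Noise Threshold for Repairing and Querying\\ Probabilistic Unclean Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repairing and querying an inconsistent database are intractable in the worst case. In a Probabilistic Unclean Database (PUD), however, the errors are produced by a noisy channel. We determine how much noise it takes for the intractability to appear. The intended database is arbitrary, and each record is observed as a list that holds the intended tuple and, in expectation, at most $\lambda$ false ones. There is no bound on the number of records with which a record can conflict. For constraints on pairs of tuples, which include all functional dependencies, we construct a repair in polynomial time with high probability whenever $\lambda<1$ and the lists have bounded length. For denial constraints and conjunctive queries on up to $k$ tuples, we prove that certain answering has a sharp computational threshold at $\lambda=1/(k-1)$. Below it, any fixed error probability is achievable in polynomial time. Above it, this is impossible unless $\NP=\RP$, and for $k=2$ a single functional dependency suffices for the hardness. In contrast, computing the most likely intended database is hard on typical observations at every positive noise rate.
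\end{abstract}

\section{Introduction}

The complexity of managing inconsistent data is usually measured on the worst possible dirty database. By this measure, certain answers to conjunctive queries are coNP-hard already under primary keys~\cite{ABC,CM,KW}, and optimal repairs are NP-hard for simple sets of functional dependencies~\cite{LKR,CGKLT,KL}. The reductions behind these results place every error exactly where they need it.

De Sa, Ilyas, Kimelfeld, R\'e and Rekatsinas~\cite{PUD} proposed a framework in which errors are random. In a \emph{Probabilistic Unclean Database} (PUD), an intended database passes through a noisy channel, and we observe the result. Their aim was a theory for statistical cleaning systems such as HoloClean~\cite{HoloClean}. They left open the complexity of cleaning beyond key constraints, and the complexity of query answering.

\subparagraph*{Goals}
A PUD specifies a distribution over the inputs of its own computational problems. Yet the complexity results of~\cite{PUD} are worst-case results, and low noise is used there only for learning. We ask whether low noise makes repairing and querying tractable on the observations that the PUD actually generates, and how low it has to be. The answer should hold for every intended database, since real data is not random. It should also be independent of how many records a record can conflict with, since one dependency from zip code to city already links thousands of them.

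\subparagraph*{Noise model}
We study channels that turn each tuple into a \emph{list} of candidates containing the intended one. This covers missing values, detected errors with candidate corrections, and conflicting versions of a record under a primary key. It does not cover an error that silently replaces the intended tuple. The \emph{rate} $\lambda$ bounds the expected number of false candidates per record. The \emph{width} $k$ bounds the number of tuples that a constraint or a query inspects at once.

\subparagraph*{Results}
We establish the following.
\begin{enumerate}
\item For $k=2$, lists of bounded length, and every $\lambda<1$, a polynomial-time algorithm finds a repair or proves that there is none, with high probability (Theorem~\ref{thm:repair}).
\item For every $k$ and every $\lambda<1/(k-1)$, certainty of an answer can be decided in polynomial time with any fixed error probability (Theorem~\ref{thm:refute}).
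\item For every $\lambda>1/(k-1)$, both guarantees fail unless $\NP=\RP$ (Theorem~\ref{thm:hard}). Hence the threshold is exactly $1/(k-1)$.
\item Computing a most likely intention, which is the definition of cleaning in~\cite{PUD}, is hard at every rate $\lambda>0$ (Theorem~\ref{thm:mli}).
\end{enumerate}
The first result applies to every binary constraint satisfaction problem. For instance, take any proper 3-coloring of any graph, and reveal the color of each vertex independently with probability $0.51$. Then, with high probability, the revealed colors can be extended to a proper 3-coloring in polynomial time.

\subparagraph*{Earlier work}
Lists of candidates go back to databases with OR-objects~\cite{IMV}. Lassaigne and de Rougemont~\cite{LR} recently studied repairs beyond the worst case; they approximate counting queries under a distribution on the repairs of a given warehouse. Outside databases, weak noise is known to be locally reversible for Gibbs distributions~\cite{ZG}, and efficiently decodable for all LDPC codes~\cite{LDPC}. These results concern local interactions, and the admissible noise depends on the interaction graph. Algorithms for planted constraint satisfaction allow large degrees, but they rely on randomness in the constraints~\cite{GHKM}. In our setting only the noise is random.

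The closest work is the analysis of the PPSZ algorithm for $k$-SAT~\cite{PPSZ} and of its extension to domains of size $q$~\cite{Hertli}. It shows that a variable of a \emph{unique} solution can usually be inferred once the fraction of hidden variables drops below $1/((k-1)(q-1))$. Theorem~\ref{thm:refute} adapts the critical clause trees of that analysis, and we claim no novelty for the tree argument. The main contributions lie on either side of it. Theorem~\ref{thm:hard} shows that this constant limits every polynomial-time algorithm. Theorem~\ref{thm:repair} constructs a solution with no uniqueness assumption. Local inference does not give this by itself: solving a binary constraint network is NP-hard even when every allowed pair of values is known to extend to a solution~\cite{Gottlob}.

Our algorithm combines arc consistency~\cite{Mackworth} with autarkies~\cite{MS}. Our main reduction combines paths with forbidden pairs~\cite{GMO} with the second moment method for oriented percolation~\cite{CD}. NP-hardness that survives random deletions was studied by Bennett, Reichman and Shinkar~\cite{BRS}.

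\subparagraph*{Organization}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:model} and~\ref{sec:problems} define the model and the problems. Section~\ref{sec:below} gives the algorithms, Section~\ref{sec:above} gives the lower bounds, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subparagraph*{Databases}
We fix a schema and a countable domain of constants. A \emph{database} $I$ maps each of $n$ record identifiers $i$ to a tuple $I[i]$. Constraints and queries may treat the identifier as an attribute. We use data complexity: the schema, the constraints and the query are fixed.

\subparagraph*{Constraints and queries}
A \emph{denial constraint of width $k$} is a sentence $\forall x_1,\dots,x_k\,[\neg\gamma]$. The variables range over tuples, not necessarily distinct, and $\gamma$ is a quantifier-free condition built from polynomial-time predicates. Functional Dependencies (FDs) and conditional FDs have width two. Let $\Phi$ be a finite set of constraints of width $k$. A \emph{violation} is a nonempty set of at most $k$ records whose tuples, taken alone, do not satisfy $\Phi$. A database is \emph{consistent} if it satisfies $\Phi$, that is, if it has no violation.

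A \emph{query of width $k$} is a union of conjunctive queries with at most $k$ atoms each. For such a query $Q$ and a tuple $\mathbf a$, the statement $\mathbf a\notin Q(I)$ is equivalent to a finite set of denial constraints of width $k$. We denote this set by $\neg Q(\mathbf a)$.

\subparagraph*{PUDs}
A PUD~\cite{PUD} consists of a distribution $\I$ over intended databases, a \emph{realization} that assigns to each $I$ a distribution $\R_I$ over observations, and an observation $J$. The posterior probability of $I$ is proportional to $\I(I)\R_I(J)$. A \emph{Most Likely Intention} (MLI) maximizes it. The \emph{confidence} of an answer $\mathbf a$ is the posterior probability that $\mathbf a\in Q(I)$.

\section{List PUDs}\label{sec:model}

A \emph{list database} $J$ maps each identifier $i$ to a finite nonempty set $J[i]$ of tuples, the \emph{candidates} of $i$. Equivalently, $J$ is an ordinary database that may violate the primary key formed by the identifier. We write $N$ for the size of $J$.

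\begin{definition}
A realization is a \emph{list realization of rate $\lambda$} if, for every $I$, the lists of $J\sim\R_I$ are independent and satisfy
\[
I[i]\in J[i]\qquad\text{and}\qquad \E\bigl[\,|J[i]|-1\,\bigr]\le\lambda
\qquad\text{for all } i.
\]
It is \emph{$q$-bounded} if no list has more than $q$ candidates. A \emph{list PUD} is a PUD with a list realization.
\end{definition}

The distribution of a list may depend on all of $I$. In particular, the false candidates can be designed to fit the rest of the data and to conflict with one another in any pattern.

\begin{example}[Conflicting versions]
A table is merged from several sources, one of which is correct on each record. The other sources occasionally report a different tuple under the same key. Then $\lambda$ bounds the expected number of wrong versions of a record.
\end{example}

\begin{example}[Missing values]\label{ex:erasure}
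Each identifier $i$ has a domain $D_i$ of at most $q$ tuples, with positive weights $\K[i](t)$. The intention $\I$ picks $I[i]\in D_i$ with probability proportional to $\prod_i\K[i](I[i])$, conditioned on $\Phi$. This is a parfactor database~\cite{PUD} with hard constraints. The realization \emph{erases} each record independently with probability $p$. It sets $J[i]=D_i$ if $i$ is erased, and $J[i]=\{I[i]\}$ otherwise. We call this a \emph{$(q,p)$-erasure PUD over $\Phi$}. It has rate $(q-1)p$.
\end{example}

\section{Computational Problems}\label{sec:problems}

A \emph{selection} of $J$ is a database $I'$ with $I'[i]\in J[i]$ for all $i$. A \emph{partial selection} is defined on some of the identifiers only.

\begin{definition}[Repairing]
A \emph{repair} of $J$ is a selection that satisfies $\Phi$. \emph{Repairing} is the problem of finding a repair or reporting that there is none.
\end{definition}

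\begin{definition}[Certain answering]
An answer $\mathbf a$ is \emph{certain} if $\mathbf a\in Q(I')$ for every repair $I'$, and \emph{possible} if this holds for some repair. \emph{Certain answering} is the problem of deciding whether $\mathbf a$ is certain.
\end{definition}

For $\Phi=\emptyset$, certain answering is classical consistent query answering under primary keys. In an erasure PUD, $\R_{I'}(J)$ has the same value for all selections $I'$ of $J$, so the posterior is $\K$ conditioned on being a repair. There, the certain answers are exactly those of confidence one, and the possible answers are exactly those of positive confidence.

\begin{definition}
Certain answering for $(\Phi,Q)$ is \emph{typically tractable at rate $\lambda$} if for every $\delta>0$ there is a randomized polynomial-time algorithm with the following property. For every answer $\mathbf a$, every intention model and every list realization of rate $\lambda$, it errs with probability at most $\delta$ on an observation generated by the model.
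\end{definition}

Our algorithms are deterministic and do not read the model. Their guarantees hold for every fixed $I$, and hence for every intention model. Our lower bounds hold even for randomized algorithms that receive the model.

\section{Repairing and Querying Below the Threshold}\label{sec:below}

\subsection{Constructing a Repair}

The first theorem does not require $I$ to be consistent. This allows us to add the negation of a query to the constraints.

\begin{theorem}\label{thm:repair}
Fix $\lambda<1$, integers $q\ge2$ and $\ell\ge0$, and a set $\Phi$ of width two. There is an algorithm that, given a list database with lists of length at most $q$ and a number $\delta\in(0,1/2]$, runs in time $(N/\delta)^{O(1)}$ and either outputs a repair, correctly reports that there is none, or gives up.

For every database $I$ and every $q$-bounded list realization of rate $\lambda$, the following holds with probability at least $1-\delta$ over $J\sim\R_I$. The algorithm does not give up on $J$, nor on any list database obtained from $J$ by shrinking at most $\ell$ lists.
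\end{theorem}

The theorem cannot be proved by splitting the conflicts into small connected components. At every constant rate, the conflict graph of the ambiguous records can be connected and dense. We use a \emph{directed} graph instead, with an edge $i\to j$ when a false candidate of $i$ conflicts with the intended tuple of $j$. Its in-degrees can be arbitrarily large. We show, however, that after pruning each record reaches only $O(\log(n/\delta))$ others.

A strongly connected component with no incoming edge is therefore small, and its intended tuples conflict with no candidate outside it. The algorithm does not know $I$, so it cannot see this graph. It can still search for \emph{some} small partial selection with the same property. Committing to one is harmless even if its tuples are false, because it places no restriction on the remaining records.

\begin{corollary}\label{cor:answers}
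In the setting of Theorem~\ref{thm:repair}, suppose that $I$ is consistent. In time $(N/\delta)^{O(1)}$ and with probability at least $1-\delta$, one can compute a repair, all certain answers to a fixed query of width two, and all possible answers to a fixed query of any width.
\end{corollary}

\subsection{Certain Answers for Every Width}

The next theorem needs no bound on the length of the lists.

\begin{theorem}\label{thm:refute}
Fix $k\ge2$, a rate $\lambda<1/(k-1)$, and a set $\Phi$ of width $k$. There is an algorithm that, given $J$ and $\delta\in(0,1/2]$, runs in time $N^{O(\log(1/\delta))}$ and rejects only if $J$ has no repair. For every database $I$ and every list realization of rate $\lambda$,
\[
\Pr_{J\sim\R_I}[\,J\text{ has no repair and is not rejected}\,]\le\delta .
\]
\end{theorem}

An answer $\mathbf a$ is certain exactly when $J$ has no repair with respect to $\Phi\cup\neg Q(\mathbf a)$. Both of our algorithms access the constraints only by testing for violations, so $\mathbf a$ can be part of the input. Thus certain answering of width $k$ is typically tractable at every rate below $1/(k-1)$.

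\section{Lower Bounds}\label{sec:above}

\subsection{The Threshold Is Sharp}

Hardness begins immediately above the threshold. It holds for missing values, with any domain size that allows the threshold to be exceeded.

\begin{theorem}\label{thm:hard}
Let $k,q\ge2$, and let $p\in(0,1]$ be rational with $(k-1)(q-1)p>1$. There are a set $\Phi$ of width $k$, a Boolean query $Q$ with one atom, and a constant $\delta_0>0$ such that the following holds unless $\NP=\RP$. No randomized polynomial-time algorithm decides whether $Q$ is certain with error probability at most $\delta_0$ for every $(q,p)$-erasure PUD over $\Phi$.

For $k=2$, one can take $\Phi=\{A\to B\}$. For every $k$, the conclusion also holds for $\Phi=\emptyset$ and a Boolean query of width $k$.
\end{theorem}

The reduction cannot choose which records are erased. It builds a layered network in which changing a record forces a change in the next layer, with $(k-1)(q-1)$ options. Above the threshold, chains of erased records cross the network with constant probability. A chain picks one literal from each clause of a formula on its way, and an FD requires these literals to agree.

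For $\lambda>1/(k-1)$, take $q=3$ and a rational $p\le1$ with $1/(k-1)<2p\le\lambda$. Theorems~\ref{thm:refute} and~\ref{thm:hard} then give the following.

\begin{corollary}\label{cor:threshold}
Assume $\NP\ne\RP$, and let $k\ge2$ and $\lambda\ne1/(k-1)$. The following are equivalent:
\begin{enumerate}
\item Certain answering is typically tractable at rate $\lambda$ for all $\Phi$ and $Q$ of width $k$.
\item It is typically tractable at rate $\lambda$ for $\Phi=\emptyset$ and all $Q$ of width $k$.
\item $\lambda<1/(k-1)$.
\end{enumerate}
\end{corollary}

Repairing with respect to $\Phi\cup\neg Q$ decides whether $Q$ is certain. Hence, for $q\ge3$, Theorem~\ref{thm:repair} does not extend to any $\lambda>1$ unless $\NP=\RP$.

\subsection{Most Likely Intentions}

Theorem~\ref{thm:repair} finds some repair. No positive noise rate is small enough to find the most likely one.

\begin{theorem}\label{thm:mli}
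Let $\Phi=\{A\to B,\ C\to D,\ E\to F\}$, and let $p\in(0,1)$ be rational. Unless $\NP=\RP$, no randomized polynomial-time algorithm computes an MLI with probability at least $2/3$ for every $(2,p)$-erasure PUD over $\Phi$. The probability is over the algorithm and an observation generated by the model.
\end{theorem}

\section{Concluding Remarks}\label{sec:conclusion}

Under list noise, the typical complexity of certain answering of width $k$ changes at exactly $1/(k-1)$ false candidates per record. For width two, a repair can be constructed throughout the tractable range, whereas the most likely repair is hard at every positive rate.

Several questions remain open. For $k\ge3$ we decide whether a repair exists, but we do not construct one. Self-reduction does not apply, because its queries depend on the noise. For $k=2$, if $I$ is promised to be consistent and only one repair is required, we know only that the threshold lies between $1$ and $2$. The upper end holds because $A\to B$ with three candidates per record expresses 3-SAT. We have not addressed the critical rate itself, the thresholds of individual queries, or the approximation of confidences strictly between zero and one. Finally, it is open whether repairing has a positive threshold, independent of the degree, when the intended tuple can be absent from its list.

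\appendix
\section{Proofs}

Both algorithms use the following lemma to handle an inconsistent $I$. For $\lambda<1$ and $\delta\in(0,1/2]$, put
\[
m=\bigl\lceil(1-\lambda)^{-k}\ln(1/\delta)\bigr\rceil .
\]

\begin{lemma}\label{lem:cover}
Let $\Phi$ have width $k$, and let the realization have rate $\lambda<1$. For every $I$, one of the following holds.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, some violation of $I$ consists of records whose lists are singletons.
\item[(b)] Some set $Z_0$ of at most $km$ identifiers, depending only on $I$ and $\Phi$, meets every violation of $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a maximal family of pairwise disjoint violations of $I$. If it has fewer than $m$ members, its union satisfies (b). Otherwise, note that each list is a singleton with probability at least $1-\lambda$, by Markov's inequality. By independence, the event in (a) fails with probability at most $(1-(1-\lambda)^k)^m\le\delta$.
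\end{proof}

\subsection{Proof of Theorem~\ref{thm:repair}}

Here $k=2$. Two candidates of distinct identifiers \emph{conflict} if together they form a violation. Put $y=2m+\ell+1$ and
\[
s=\left\lceil\max\left\{\frac{4y}{1-\lambda},\
\frac{2q^2}{(1-\lambda)^2}\ln\frac{(n+1)^{\ell+1}}{\delta}\right\}\right\rceil
=O(\log(n/\delta)).
\]

\subparagraph*{The algorithm}
First, \emph{prune} the lists. Delete every candidate that is a violation by itself. Then, as long as possible, delete a candidate that conflicts with all remaining candidates of some other identifier. If a list becomes empty, report that there is no repair. The candidates that remain are said to \emph{survive}.

For a set $U$ of identifiers, an \emph{autarky of $U$} is a partial selection of surviving candidates on a nonempty set $S\subseteq U$ such that
\begin{itemize}
\item no two of its tuples conflict, and
\item none of its tuples conflicts with a surviving candidate of an identifier in $U\setminus S$.
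\end{itemize}
Let $U$ be the set of all identifiers. While $U$ has an autarky on a set $S$ with $|S|\le s$, commit to it and remove $S$ from $U$. When the loop ends, output the committed tuples if $U=\emptyset$, report that there is no repair if $0<|U|\le s$, and give up if $|U|>s$.

\subparagraph*{Running time}
To find an autarky, try each identifier of $U$ as a seed and branch over its surviving candidates. Given a partial selection $\alpha$, abandon it if two of its tuples conflict. Otherwise, take the first $j\in U\setminus\dom\alpha$ that has a surviving candidate in conflict with $\alpha$. If there is no such $j$, then $\alpha$ is an autarky. If there is one and $|\dom\alpha|<s$, branch over the surviving candidates of $j$.

Suppose that $\beta$ is an autarky on at most $s$ identifiers. On a branch that starts in $\dom\beta$ and follows $\beta$, every chosen $j$ lies in $\dom\beta$. That branch therefore ends in an autarky. The search takes time $q^sN^{O(1)}=(N/\delta)^{O(1)}$, and it is run at most $n$ times.

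\subparagraph*{Correctness}
A committed tuple conflicts with no tuple committed at the same time or later, so any output is a repair. Pruning deletes no tuple of any repair. Hence, if a repair exists, its restriction to a nonempty $U$ is an autarky of $U$. It follows that both reports of ``no repair'' are correct.

It remains to bound the probability of giving up. On the event of Lemma~\ref{lem:cover}(a), pruning empties a list, and we are done. So assume (b). Fix a set $P$ of at most $\ell$ identifiers whose lists may be shrunk, and put $Z=Z_0\cup P$. Intended tuples outside $Z$ are not violations by themselves and do not conflict with each other. Using the original lists, define
\[
W_i=\begin{cases}J[i]&\text{if } i\in Z,\\ J[i]\setminus\{I[i]\}&\text{if } i\notin Z,\end{cases}
\qquad
\Gamma(i,t)=\{\,j\notin Z\cup\{i\}: t\text{, as a candidate of }i\text{, conflicts with }I[j]\,\}.
\]
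The set $\Gamma(i,t)$ does not depend on $J$.

\subparagraph*{An exploration of the noise}
The following procedure is used only in the analysis. All sets are scanned in a fixed order.
\begin{quote}
$\textsc{Visit}(i)$:
\begin{enumerate}
\item Mark $i$ and look at $J[i]$.
\item For each $t\in W_i$, scan the identifiers $j\in\Gamma(i,t)$. If $j$ is unmarked, call $\textsc{Visit}(j)$. Then, if $j$ has been declared dead, \emph{kill} $t$ and stop the scan for $t$.
\item If all members of $W_i$ have been killed, declare $i$ \emph{dead}. This includes the case $W_i=\emptyset$.
\end{enumerate}
\end{quote}
To \emph{explore from} a set $Y$, go through $Y$ and call \textsc{Visit} on each member that is still unmarked.

\begin{lemma}\label{lem:explore}
Let $Y$ be a fixed set with $Z\subseteq Y$ and $|Y|\le y$. The exploration from $Y$ marks more than $s$ identifiers with probability at most $\delta/(n+1)^{\ell+1}$.
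\end{lemma}
\begin{proof}
Suppose that it does, and consider the moment just before the $(s+1)$st marking. We assign distinct pairs $(i,t)$, with $i$ marked and $t\in W_i$, to all but at most $|Y|$ of the $s$ marked identifiers.

A marked identifier $i$ that is not dead has an unkilled member of $W_i$. If its call is still running, this is the candidate being scanned. If its call has returned, there is one by step~3. Assign that candidate to $i$.

Now let $j$ be dead, and suppose that its call was made from the scan of a candidate $t$. Then $t$ was killed as soon as that call returned, and the scan for $t$ stopped. Assign $t$ to $j$. Different dead identifiers receive different killed candidates. Only dead identifiers called at the top level receive nothing, and there are at most $|Y|$ of them.

Thus $\sum_{i\text{ marked}}|W_i|\ge s-y$. Let $X_r=|J[i]|-1$, where $i$ is the $r$th marked identifier, and let $X_r=0$ if there is no such identifier. Since $|Z|\le y$, we get
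\[
X_1+\dots+X_s\ \ge\ s-2y\ \ge\ \lambda s+\tfrac12(1-\lambda)s .
\]
The next identifier to be marked is determined by the lists seen so far, and its own list is independent of them. So $X_r\in[0,q]$ has conditional expectation at most $\lambda$. By the Azuma--Hoeffding inequality, the displayed event has probability at most $\exp(-(1-\lambda)^2s/(2q^2))$. This is at most $\delta/(n+1)^{\ell+1}$ by the choice of $s$.
\end{proof}

There are at most $(n+1)^{\ell+1}$ choices of $P$ together with an identifier $i$. Hence, with probability at least $1-\delta$, for all of them the exploration from $Z\cup\{i\}$ marks at most $s$ identifiers. Assume this from now on.

\subparagraph*{Reachable sets are small}
Run the algorithm after shrinking the lists of $P$ in any way, and suppose that pruning empties no list. Let $H$ be the directed graph with an edge $i\to j$ whenever $j\in\Gamma(i,t)$ for some surviving $t\in W_i$. We record one property of $H$:
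\begin{equation}\label{eq:edge}
\text{if $j\notin Z$ and a surviving candidate $t$ of $i\ne j$ conflicts with $I[j]$, then $i\to j$.}
\end{equation}
Indeed, either $i\in Z$, or $t\ne I[i]$ because intended tuples outside $Z$ do not conflict. In both cases $t\in W_i$.

A candidate killed in an exploration does not survive. We prove this by induction on the order of the kills. Let $t$ be killed because $j\in\Gamma(i,t)$ is dead. By induction no member of $W_j$ survives, and $j\notin Z$, so only $I[j]$ can survive in the list of $j$. Then $t$ conflicts with every surviving candidate of $j$, and so $t$ does not survive.

When an exploration ends, every unkilled $t\in W_i$ of a marked $i$ has had all of $\Gamma(i,t)$ marked. So no edge of $H$ leaves the marked set. Therefore, for every $i$, at most $s$ identifiers are reachable in $H$ from $Z\cup\{i\}$. In particular, the set $C\supseteq Z$ of identifiers reachable from $Z$ has size at most $s$.

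\subparagraph*{Intended tuples outside $C$ survive}
Suppose not, and let $I[j]$ be the first tuple with $j\notin C$ that pruning deletes. At that time, it conflicts with all remaining candidates of some $i\neq j$. One of these survives, so $i\to j$ by~\eqref{eq:edge}. As $j\notin C$, we have $i\notin C$. By the choice of $j$, the tuple $I[i]$ was still present at that time. It does not conflict with $I[j]$, which is a contradiction.

\subparagraph*{The algorithm does not give up}
Let $U$ be any set with $|U|>s$. Then $U\setminus C$ is nonempty. In the subgraph of $H$ induced by $U\setminus C$, take a strongly connected component $S$ with no incoming edge. All of $S$ is reachable from any one of its members, so $|S|\le s$. No edge enters $S$ from $C$ either, because no edge leaves $C$.

The tuples $I[j]$ for $j\in S$ survive and do not conflict with each other. By~\eqref{eq:edge}, they conflict with no surviving candidate of an identifier in $U\setminus S$. So they form an autarky of $U$, and the loop cannot end with $|U|>s$. \qed

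\subsection{Proof of Corollary~\ref{cor:answers}}

The database $I$ is a repair of $J$, so the algorithm of Theorem~\ref{thm:repair} outputs a repair unless it gives up.

For certain answers, evaluate $Q$ on the union of all lists. For each resulting tuple $\mathbf a$, run the algorithm with the constraints $\Phi\cup\neg Q(\mathbf a)$, and output $\mathbf a$ if it reports that there is no repair. Only certain answers are output. Every certain answer lies in $Q(I)$, which is a set of polynomial size that does not depend on the noise. Divide $\delta$ by a polynomial bound on $|Q(I)|$ and take a union bound.

For possible answers, let $\ell$ be the width of $Q$. A tuple $\mathbf a$ is possible exactly when some partial selection on at most $\ell$ identifiers yields $\mathbf a$ and extends to a repair. For each such partial selection, shrink the corresponding lists to singletons and run the algorithm. Theorem~\ref{thm:repair} covers all of these runs at once. Using $\delta/3$ for each of the three tasks completes the proof. \qed

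\subsection{Proof of Theorem~\ref{thm:refute}}

Put $\mu=(k-1)\lambda<1$. Let $h$ be the least positive integer with $2^{km}\mu^h\le\delta$, and let $d=km+(k-1)h$. Then $d=O(\log(1/\delta))$.

\subparagraph*{The algorithm}
A partial selection $\alpha$ is \emph{$e$-refutable} if one of the following holds:
\begin{itemize}
\item $\alpha$ contains a violation; or
\item $e>0$, and for some $i\notin\dom\alpha$, the extension $\alpha\cup\{i\mapsto t\}$ is $(e-1)$-refutable for every $t\in J[i]$.
\end{itemize}
An $e$-refutable partial selection is also $(e+1)$-refutable, and it extends to no repair. The algorithm rejects if the empty selection is $d$-refutable. Following the definition recursively takes time $N^{d+O(1)}$.

On the event of Lemma~\ref{lem:cover}(a), the empty selection is $k$-refutable, and $k\le d$. So assume (b).

\subparagraph*{A forest that does not depend on the noise}
The nodes of the forest are partial maps from identifiers to tuples. The nodes at level $0$ are all the maps with domain $Z_0$. For a node $\alpha$, let $I^\alpha$ be $I$ overwritten by $\alpha$. If $I^\alpha$ is consistent, then $\alpha$ has no children. Otherwise, let $V$ be the first violation of $I^\alpha$ in a fixed order. The set $V$ meets $\dom\alpha$, since otherwise it would be a violation of $I$ that avoids $Z_0$. So $V\setminus\dom\alpha=\{i_1,\dots,i_r\}$ with $0\le r\le k-1$. The children of $\alpha$ are the maps
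\[
\alpha\cup\{\,i_1\mapsto I[i_1],\ \dots,\ i_{j-1}\mapsto I[i_{j-1}],\ i_j\mapsto t\,\},
\qquad 1\le j\le r,\quad t\ne I[i_j].
\]

Call a node \emph{present} if it is a partial selection of $J$. By independence, $\alpha$ is present with probability
\[
w(\alpha)=\prod_{i\in\dom\alpha}\Pr[\alpha(i)\in J[i]].
\]
For every $i$ we have $\sum_{t\ne I[i]}\Pr[t\in J[i]]\le\lambda$. Hence level $0$ has total weight at most $(1+\lambda)^{|Z_0|}\le2^{km}$, and the children of $\alpha$ have total weight at most $\mu\,w(\alpha)$. So the probability that some node of level $h$ is present is at most $2^{km}\mu^h\le\delta$.

\subparagraph*{Extracting a refutation}
Suppose that no node of level $h$ is present and that $J$ has no repair. We show by downward induction on $g$ that every present node $\alpha$ of level $g\le h$ is $(k-1)(h-g)$-refutable. The case $g=h$ is vacuous.

Let $g<h$. The database $I^\alpha$ is a selection of $J$, so it is inconsistent and $V$ is defined. Branch on $i_1,\dots,i_r$ in turn, and stop at the first tuple that differs from the intended one. This takes at most $k-1$ steps. A branch that stops in this way reaches a present child of $\alpha$, to which the induction hypothesis applies. The one remaining branch contains the violation $V$. This completes the induction.

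Branching first on the identifiers of $Z_0$ shows that the empty selection is $d$-refutable. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Put $b=(k-1)(q-1)$, so that $pb>1$. Fix $\rho$ with $1/(pb)<\rho<1$, and fix an integer $r\ge1$ such that $\sigma=\rho\,(3/p)^{1/r}<1$. Define the constants
\[
G=\left\lceil\frac{3}{p^2(1-\sigma)}\right\rceil,\qquad
\theta=\frac1{2G},\qquad \delta_0=\frac{\theta}{5}.
\]
We reduce from 3-SAT. Let $\psi$ have $c$ clauses of three literals each.

\subparagraph*{The network}
There are layers $0,\dots,L$, where $L=rc$. Layer $0$ consists of one node, named $\mathsf{src}$. Every other layer has $w$ nodes, where $w=O(L)$ is an integer with
\[
w\ge2GL\qquad\text{and}\qquad \frac1b+\frac1w\le p\rho .
\]
Each node outside the last layer has $b$ pointers, split into $q-1$ \emph{groups} of $k-1$ pointers. Each pointer leads to a uniformly random node of the next layer. For $j=1,\dots,c$, layer $jr$ is a \emph{clause layer}, and each of its nodes is labeled with a uniformly random one of the three literal occurrences of clause $j$. All these choices are independent.

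\subparagraph*{The database}
Each node outside the last layer has a \emph{routing record}, and each node of a clause layer has a \emph{label record}. Node names, variable names, $*$ and $\bot$ are distinct constants.

For $k=2$, the schema is $R(A,B)$ and $\Phi=\{A\to B\}$. The domains are as follows.
\begin{itemize}
\item Every record of a node $u$ has the \emph{default} tuple $(u,0)$.
\item A label record has one alternative: $(x,1)$ for the label $x$, or $(x,0)$ for the label $\neg x$.
\item A routing record has the alternative $(v,1)$ for each pointer to a node $v$.
\end{itemize}

For $k\ge3$, the schema is $R(A,B,C_1,\dots,C_{k-1})$. Default tuples and label alternatives are as above, padded with $\bot$. A routing record has the alternative $(*,1,v_1,\dots,v_{k-1})$ for each group with targets $v_1,\dots,v_{k-1}$. The set $\Phi$ consists of $A\to B$ and
\begin{equation}\label{eq:dc}
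\forall x,y_1,\dots,y_{k-1}\ \Bigl[\neg\bigwedge_{j=1}^{k-1}\, y_j.A=x.C_j\Bigr].
\end{equation}

In both cases, every domain has at most $q$ tuples. Call a node \emph{open} in a selection if none of its records takes the default tuple. A selection satisfies $\Phi$ exactly when the following two conditions hold:
\begin{enumerate}
\item[(i)] whenever a routing record takes the alternative of a group, some target of that group is open;
\item[(ii)] no two label records take the alternatives of opposite literals.
\end{enumerate}
In particular, the database $I_0$ of all default tuples is consistent. Let $Q$ ask for a tuple with $A=\mathsf{src}$. It is false exactly when $\mathsf{src}$ is open. Obtain $J$ from $I_0$ by erasing each record independently with probability $p$.

\subparagraph*{If $\psi$ is unsatisfiable, then $Q$ is certain}
Suppose that $\mathsf{src}$ is open in some repair. By (i), every layer contains an open node. By (ii), the labels of open nodes in the clause layers contain no opposite pair. They include a literal of every clause, so $\psi$ is satisfiable.

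\subparagraph*{If $\psi$ is satisfiable, then $Q$ is not certain with probability at least $\theta$}
Fix a satisfying assignment, and choose one true literal occurrence in each clause. Call a node \emph{good} if all its records are erased and its label, if it has one, is the chosen occurrence. Nodes are good independently of each other and of the pointers. A node of layer $t$ is good with a probability $\pi_t$, where $\pi_t\ge p^2/3$ in a clause layer and $\pi_t=p$ otherwise.

Suppose that a path of good nodes leads from $\mathsf{src}$ to layer $L$. Let its routing records take the alternatives of the groups that the path uses, let its label records take their alternatives, and keep the default elsewhere. This is a selection of $J$ that satisfies (i) and (ii), and $Q$ is false in it.

Every sequence in $\{1,\dots,b\}^L$ defines a path from $\mathsf{src}$. Let $X$ count the sequences whose path consists of good nodes. Then $\E X=b^L\prod_{t=0}^L\pi_t$. Choose two sequences independently and uniformly, and let $T$ be the set of layers in which their paths meet. Given the two paths, both are good with probability $\prod_t\pi_t^2\cdot\prod_{t\in T}\pi_t^{-1}$. Hence
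\begin{equation}\label{eq:second}
\frac{\E X^2}{(\E X)^2}=\E\prod_{t\in T}\pi_t^{-1},
\end{equation}
where the expectation on the right is over the two sequences and the pointers.

The pointers of different layers are independent, so the indicator of $t\in T$ is a Markov chain, and $0\in T$. If $t\in T$, then $t+1\in T$ with probability at most $1/b+1/w\le p\rho$. If $t\notin T$, then $t+1\in T$ with probability $1/w$.

Split $T$ into maximal intervals. An interval of $l$ layers contains at most $1+(l-1)/r$ clause layers. Its factors $\pi_t^{-1}$, multiplied by the probabilities of its $l-1$ internal transitions, therefore contribute at most
\[
(p\rho)^{l-1}\;p^{-l}\;(3/p)^{1+(l-1)/r}=\frac{3}{p^2}\,\sigma^{l-1}.
\]
The sum of this bound over $l\ge1$ is at most $G$. The first interval starts at layer $0$. Each later interval has at most $L$ possible starting layers and is entered with probability $1/w$. Bounding all other transition probabilities by one, we find that~\eqref{eq:second} is at most
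\[
G\sum_{j\ge0}\left(\frac{GL}{w}\right)^j\le2G .
\]
By the Cauchy--Schwarz inequality, $\Pr[X>0]\ge(\E X)^2/\E X^2\ge\theta$.

\subparagraph*{The PUD}
Give weight $1$ to the default tuples and weight $\varepsilon=\theta/(20qn)$ to the alternatives, where $n$ is the number of records. For each outcome of the pointers and labels, this defines a $(q,p)$-erasure PUD over $\Phi$. The database $I_0$ has weight $1$, and all other databases together have weight at most $(1+q\varepsilon)^n-1\le\theta/10$. So the distribution of $J$ is within total variation distance $\theta/10$ of the distribution of the observation of this PUD.

An algorithm with error probability at most $\delta_0$ thus errs on $J$ with probability at most $3\theta/10$. It answers ``not certain'' with probability at most $3\theta/10$ if $\psi$ is unsatisfiable, and at least $7\theta/10$ if $\psi$ is satisfiable. The construction takes randomized polynomial time and $\theta$ is a constant. Independent repetitions therefore place 3-SAT in BPP, which implies $\NP=\RP$.

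\subparagraph*{The case $\Phi=\emptyset$}
Let $Q'$ be the union of $Q$, the query asking for two tuples with equal $A$ and with $B$-values $0$ and $1$, and, if $k\ge3$, the query asking for a violation of~\eqref{eq:dc}. Then $Q'$ has width $k$. It holds in every selection of $J$ exactly when $Q$ holds in every repair. The estimate for the weights does not use the constraints, so the same argument applies. \qed

\subsection{Proof of Theorem~\ref{thm:mli}}

Let $\psi$ be a 3-CNF formula with $c$ clauses. Let $h$ be the least integer with
\[
p\,(1+p)^h\ge120\,c\ln(30c),
\]
and put $M=\lfloor2^h/(60c)\rfloor$. Since $p$ is fixed, $2^h$ is polynomial in $c$. Also, $2^h\ge120c$, so $M\ge2^h/(120c)$.

\subparagraph*{The PUD}
For each of the $3c$ literal occurrences, create $M$ \emph{selector} records. Give each selector $h$ \emph{helper} records of its own. A selector has a tuple \emph{off} of weight $1$ and a tuple \emph{on} of weight $2$. A helper has two tuples of weight $1$, called \emph{blocking} and \emph{idle}.

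Let $i$ be a selector for a literal of clause $j$, and suppose that this literal is true when the variable $x$ has the value $v$. The on tuple of $i$ is
\[
(A,B,C,D,E,F)=(i,1,x,v,j,i).
\]
The blocking tuples of its helpers have $(A,B)=(i,0)$. Every cell that we have not specified holds a constant that appears nowhere else. The three FDs then say precisely that:
\begin{itemize}
\item a selector is on only if all its helpers are idle;
\item selectors of opposite literals are not both on;
\item at most one selector of each clause is on.
\end{itemize}

\subparagraph*{Sampling the observation}
Take a consistent database in which selector $i$ is on. Turning $i$ off and choosing its helpers freely gives $2^h$ consistent databases, each of half the weight. Different starting databases give disjoint families. So $i$ is on with probability at most $2^{1-h}$ under the intention, and some selector is on with probability at most $3cM\cdot2^{1-h}\le1/10$.

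Conditioned on all selectors being off, the helpers are independent and uniform. The reduction samples from this conditional distribution and applies the erasures. The resulting $J$ is within total variation distance $1/10$ of the observation of the PUD.

\subparagraph*{Decoding an MLI}
Call a selector \emph{available} if it is erased and each of its helpers is erased or idle. Selectors are available independently, each with probability $p\,((1+p)/2)^h$. The probability that some literal occurrence has no available selector is at most
\[
3c\,\exp\!\left(-Mp\Bigl(\frac{1+p}{2}\Bigr)^{h}\right)
\le3c\,\exp\!\left(-\frac{p(1+p)^h}{120c}\right)\le\frac1{10}.
\]

The posterior probability of a repair is proportional to $2^a$, where $a\le c$ is the number of selectors that are on. Suppose that $\psi$ is satisfiable and that every literal occurrence has an available selector. For each clause, turn on one available selector of a true literal and make its helpers idle. This gives a repair with $a=c$. So every MLI has $a=c$, and its selectors determine a satisfying assignment.

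Hence, if $\psi$ is satisfiable, the assumed algorithm yields a satisfying assignment with probability at least $2/3-1/10-1/10>2/5$. The assignment can be verified, so 3-SAT is in $\RP$. \qed

\end{document}
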